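# A SHORT PROOF OF THE RATE THEOREM FOR DISCRETE LATENT VARIABLES SEEN THROUGH KNOWN CHANNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A finite hidden variable is observed through a known channel, and one of its averages is to be estimated. Anonymous (2026) showed that a plug-in estimator has mean squared error $V_A/n+O(1/n^2)$ uniformly over an interior set of distributions, that it is asymptotically minimax, normal and efficient, and that targets outside the row space of the channel cannot be estimated. We give a shorter, self-contained proof of the whole theorem, for channels of any rank. A sign argument shows that the estimated weights are bounded whatever the sample. One projection identity then expands the error for every sample and every $n$, without differentiating the weights or using a concentration inequality. Both lower bounds follow from one application of Cauchy–Schwarz along a line segment.

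## 1 INTRODUCTION

A hidden variable has an unknown distribution $p$ on $d$ values. Each observation is drawn from $q=Ap$, where the matrix $A$ is known, and the goal is to estimate an average $v^\top p$. The best unbiased weighted count of the observations uses weights that depend on $q$, so in practice the weights are computed from the same data. The main result of Anonymous (2026, Theorem 2), which we call the *source paper*, says that this changes the risk by only $O(1/n^2)$ and that the leading term is optimal.

A proof has to settle two questions.

1. **How far can the estimated weights move?** Their formula divides by empirical frequencies, which can be nearly zero. The source paper uses a Taylor expansion on typical samples and weighs a growth bound against a tail bound on the others.
2. **Why can no estimator do better?** The source paper applies the van Trees inequality with a shrinking prior.

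**Contributions.** This note answers both questions with less machinery. The theorem belongs to the source paper and the individual tools are classical (Section 4). Our contribution is the shorter route.

1. *One expansion for all samples* (Lemma 2). Despite the division, the weights never become large. Atypical samples therefore need no separate treatment, and an exact identity replaces the Taylor expansion.
2. *One inequality for both lower bounds* (Lemma 3). It gives the sharp minimax constant in one direction and the impossibility of estimation in another. It needs no prior.

Both lemmas are proved in full, and no result of the source paper is assumed. Beyond linear algebra and elementary calculus and probability, we use only the central limit theorem and Slutsky's lemma, for the normal limit.

## 2 The model: a known matrix and an unknown distribution

**Objects.** Let $A$ be a nonnegative $K\times d$ matrix whose columns sum to one. This covers the matrices that the source paper builds from a label and a side signal. Zero rows correspond to outcomes that never occur, so we delete them. The data $Y_1,\dots,Y_n$ are independent with law $q=Ap$, and $\hat q_n$ is their empirical law. For a fixed $0<\varepsilon<1/d$, the distribution $p$ ranges over the *slab*

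$$\Delta_{\ge\varepsilon}:=\{p\in\mathbb R^d:\ \mathbf 1^\top p=1,\ \min_j p_j\ge\varepsilon\}.$$

On the slab, every $q_y$ is at least $\beta:=\varepsilon\min_y\sum_jA_{yj}>0$.

**Targets.** For $v\in\mathbb R^d$, the target is $\theta=v^\top p$ and the minimax risk is

$$R_n:=\inf_{\hat\theta_n}\ \sup_{p\in\Delta_{\ge\varepsilon}}\mathbb E_p(\hat\theta_n-\theta)^2 .$$

**Notation.** Vectors in $\mathbb R^K$ are treated as functions of the outcome $y$, and are multiplied and divided entrywise. We write $\langle f,g\rangle_q:=\sum_yq_yf_yg_y$, with norm $\|\cdot\|_q$. Thus $\|f\|_q\le\|f\|_\infty$ and $\|fg\|_q\le\|f\|_\infty\|g\|_q$.

## 3 How much data: the theorem and its ingredients

### 3.1 The estimator

Let $v\in\operatorname{col}(A^\top)$. For a positive vector $r\in\mathbb R^K$, put $D_r:=\operatorname{diag}(r)$ and

$$M(r):=A^\top D_r^{-1}A,\qquad a(r):=D_r^{-1}A\,M(r)^+v,\qquad V_A(v;q):=v^\top M(q)^+v-\theta^2,$$

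where $+$ denotes the Moore–Penrose inverse. With $u$ the uniform law on the $K$ outcomes, the estimator of the source paper is

$$\hat T_n:=a(\tilde q_n)^\top\hat q_n,\qquad \tilde q_n:=(1-1/n)\hat q_n+u/n .$$

Since $M(r)$ is the Gram matrix of $D_r^{-1/2}A$, its column space is $\operatorname{col}(A^\top)$, and so $M(r)M(r)^+v=v$. The weights therefore satisfy

$$A^\top a(r)=v,\qquad r\,a(r)=A\,M(r)^+v. \tag{1}$$

### 3.2 The rate theorem

**Theorem 1** (Anonymous, 2026, Theorem 2)**.** *Suprema are over $p\in\Delta_{\ge\varepsilon}$. In (a) to (c), assume $v\in\operatorname{col}(A^\top)$.*

(a) ***Upper bound.*** *There is $C=C(\varepsilon,A,v)$ such that, for all $n\ge1$,*
$$\sup_p\big|\mathbb E_p(\hat T_n-\theta)^2-V_A(v;Ap)/n\big|\le C/n^2 .$$

(b) ***Lower bound.*** *$nR_n\to\sup_pV_A(v;Ap)$. In particular, every sequence of estimators satisfies $\liminf_n n\sup_p\mathbb E_p(\hat\theta_n-\theta)^2\ge\sup_pV_A(v;Ap)$.*

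(c) ***Normality.*** *At every $p$ in the slab, $\sqrt n(\hat T_n-\theta)$ converges in law to $\mathcal N(0,V_A(v;Ap))$, and this variance is the semiparametric efficiency bound.*

(d) ***Cliff.*** *If $v\notin\operatorname{col}(A^\top)$, then $\inf_nR_n>0$, so no estimator has worst-case risk tending to zero.*

### 3.3 What makes the proof short

The first lemma describes the weights. Let $P$ be the orthogonal projection onto $\ker A^\top$ for the inner product $\langle\cdot,\cdot\rangle_q$.

**Lemma 2** (Bounded weights and an exact identity)**.** *Let $v\in\operatorname{col}(A^\top)$.*

(i) *$B:=\sup_{r>0}\|a(r)\|_\infty$ is finite.*

(ii) *For every positive $r$, with $h:=(r-q)/q$,*
$$a(r)-a(q)=-P\big(h\,a(r)\big),\qquad\text{and hence}\qquad\|a(r)-a(q)\|_q\le B\|h\|_\infty .$$

In words: the weights respond at most linearly to an error in $q$, however large that error is. Applying (ii) twice writes $\hat T_n-\theta$ as a linear term, a quadratic term and a third-order remainder, on the entire sample space. Squaring and taking expectations gives (a) (Appendix A).

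The second lemma limits how fast the mean of an estimator can follow the target.

**Lemma 3** (Segment inequality)**.** *Let $v\in\mathbb R^d$, and let $p$ and $p+z$ lie in the slab. Then*

$$|v^\top z|\le\sqrt{R_n}\,\big(2+\sqrt{nI}\big),\qquad I:=\max_{0\le t\le1}\sum_y\frac{(Az)_y^2}{(A(p+tz))_y}.$$

The term $2$ pays for the bias at the two endpoints, and $\sqrt{nI}$ pays for the movement of the mean between them. A least favorable direction gives (b), and a direction with $Az=0$ gives (d) (Appendix B). Table 1 compares the two proofs.

Table 1: What the source proof uses and what replaces it.

| Step | Source paper | This note |
|---|---|---|
| Variation of the weights | Analyticity of a pseudoinverse, derivative bounds on a compact neighborhood, Taylor's theorem | The identity in Lemma 2(ii) |
| Atypical samples | A good event, Hoeffding's inequality, a singular-value growth bound, removal of indicators | No separate case, by Lemma 2(i) |
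| Moments | Multinomial moment formulas | Only the index count behind them |
| Minimax constant | The van Trees inequality (cited), with a shrinking $\cos^2$ prior | Lemma 3 (proved) |
| Cliff | A separate two-point argument | Lemma 3 with $I=0$ |

## 4 Related Work

The closest work is the source paper, which contains the only other proof of the full theorem that we know. We keep several of its ideas and reprove them: the cancellation that comes from $A^\top a(r)=v$, the observation that the cross term is a third moment of order $n^{-2}$, the directions used in (b) and (d), and the tangent-space calculation in (c). The last is standard efficiency theory (van der Vaart, 1998, Ch. 25).

Lemma 2(i) is a form of the theorem of Dikin (1974), Stewart (1989) and Todd (1990) that weighted least-squares solutions are bounded uniformly over positive diagonal weights; see also O'Leary (1990) and Forsgren & Sporre (2001). The idea of arguing through sign patterns comes from that literature. Lemma 2(ii) is a rearrangement of the normal equations. Obtaining minimax bounds from the Cramér–Rao inequality for biased estimators, as Lemma 3 does, goes back to Hodges & Lehmann (1951); see also Chernoff (1956) and Low (2010). The alternative through the van Trees inequality is developed by Gill & Levit (1995) and Gassiat & Stoltz (2024).

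Part (a) could also be approached through the delta method for moments (Cramér, 1946; Oehlert, 1992). That route still has to verify smoothness and growth conditions, and it leaves the truncation argument inside the cited theorem. Small denominators also require care in recent analyses of related estimators: Liu et al. (2024) separate out an exceptional event for data balancing, and Kelley & Wager (2026) cap the loss for regression adjustment. For the present estimator, Lemma 2(i) makes such devices unnecessary.

## 5 Limitations and Conclusion

This note concerns the rate theorem only, and does not revisit the source paper's results on estimated or unknown channels. As in that paper, the constant in (a) is not optimized. Lemma 3 gives the exact leading constant, but loses more than the van Trees inequality in lower-order terms, about which part (b) makes no claim.

The proof also shows how little the regularization matters. It uses only that $\tilde q_n$ is positive and that $\|\tilde q_n-\hat q_n\|_\infty=O(1/n)$. Theorem 1 therefore holds for every such rule, even one that gives empty cells exponentially small mass.

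## A Proofs of Lemma 2 and Theorem 1(a)

By (1), for all positive $r$ and $s$,

$$q^\top a(r)=p^\top A^\top a(r)=\theta,\qquad \sum_ys_y\,a(s)_y\,a(r)_y=a(r)^\top AM(s)^+v=v^\top M(s)^+v. \tag{2}$$

Write $a:=a(q)$, $\phi:=a-\theta\mathbf 1$ and $V:=V_A(v;q)$. Taking $r=s=q$ in (2) shows that $\phi(Y_i)$ has mean $0$ and variance $V$.

*Proof of Lemma 2.* (i) Group the positive vectors $r$ by the sign pattern of $a(r)$ in $\{-,0,+\}^K$, and fix one member $s$ of each group. For $r$ in the group of $s$, all terms of the sum in (2) are nonnegative, and their total does not depend on $r$. Hence

$$|a(r)_y|\le\frac{v^\top M(s)^+v}{s_y|a(s)_y|}\quad\text{if }a(s)_y\ne0,$$

and $a(r)_y=0$ otherwise. There are finitely many groups, so $B<\infty$.

(ii) If $x\in\operatorname{col}(A)$, then $P(x/q)=0$, because $\langle x/q,k\rangle_q=x^\top k=0$ for $k\in\ker A^\top$. By (1) we may take $x=qa$ and $x=r\,a(r)$, which gives $Pa=0$ and $P\big((\mathbf 1+h)a(r)\big)=0$. Also by (1), $a(r)-a\in\ker A^\top$. Therefore

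$$a(r)-a=P\big(a(r)-a\big)=Pa(r)=-P\big(h\,a(r)\big).$$

The norm bound follows from (i), since $P$ is a contraction for $\|\cdot\|_q$. □

*Proof of Theorem 1(a).* Every $O(\cdot)$ below holds for all $n\ge1$, all samples and all $p$ in the slab, with a deterministic constant depending only on $K$, $\beta$ and $B$. Put

$$g:=\frac{\hat q_n-q}{q},\qquad h:=\frac{\tilde q_n-q}{q},\qquad \hat a:=a(\tilde q_n),\qquad \rho:=\|g\|_\infty+n^{-1/2}.$$

Then $\rho\le1/\beta+1$ and $\|h-g\|_\infty\le1/(n\beta)=O(\rho^2)$, so $\|h\|_\infty=O(\rho)$.

*Step 1 (expansion).* Since $q^\top\hat a=\theta$, Lemma 2(ii) gives

$$\hat T_n-\theta=\langle g,\hat a\rangle_q=\langle g,a\rangle_q-\langle g,P(h\hat a)\rangle_q .$$

By Lemma 2 again, $h\hat a-ga=(h-g)\hat a+g(\hat a-a)$ has $\|\cdot\|_q$-norm $O(\rho^2)$. Hence

$$\hat T_n-\theta=L-Q+O(\rho^3),\qquad L:=\langle g,a\rangle_q=O(\rho),\quad Q:=\langle g,P(ga)\rangle_q=O(\rho^2). \tag{3}$$

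As $\rho$ is bounded, squaring yields

$$(\hat T_n-\theta)^2=L^2-2LQ+O(\rho^4). \tag{4}$$

*Step 2 (expectation).* We have $L=\frac1n\sum_i\phi(Y_i)$, so $\mathbb EL^2=V/n$. With $e_y$ the $y$th unit vector, $g$ is the average of the independent centered vectors $\xi_i:=(e_{Y_i}-q)/q$, whose entries are at most $1/\beta$ in absolute value. A multilinear expression in these vectors has mean zero whenever some index occurs exactly once. Thus only the $n$ terms with $i=j=k$ survive in

$$\mathbb E[LQ]=n^{-3}\sum_{i,j,k}\mathbb E\big[\langle\xi_i,a\rangle_q\,\langle\xi_j,P(\xi_ka)\rangle_q\big].$$

Each is at most $B^2/\beta^3$ in absolute value, so $\mathbb E[LQ]=O(n^{-2})$. Likewise, at most $3n^2$ of the $n^4$ terms of $\mathbb Eg_y^4$ survive, so $\mathbb Eg_y^4\le3/(\beta^4n^2)$ and

$$\mathbb E\rho^4\le8\Big(\sum_y\mathbb Eg_y^4+n^{-2}\Big)=O(n^{-2}).$$

Taking expectations in (4) proves (a). □

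## B Proofs of Lemma 3 and Theorem 1(b) to (d)

*Proof of Lemma 3.* Take an estimator $\hat\theta$ with worst-case risk $R<\infty$. If it is randomized, replace it by its conditional mean given the data, which does not increase the risk. Let $q_t$, $\theta_t$ and $m(t)$ be the observed law, the target and the mean of $\hat\theta$ under $p+tz$. The slab is convex, so for $0\le t\le1$ the risk at $p+tz$ is at most $R$, and $|m(t)-\theta_t|\le\sqrt R$.

The score $U_t:=\sum_i(Az/q_t)(Y_i)$ has mean $n\mathbf 1^\top Az=n\mathbf 1^\top z=0$ and variance at most $nI$. Differentiating the finite sum $m(t)=\sum_{y_1,\dots,y_n}\hat\theta(y_1,\dots,y_n)\prod_iq_t(y_i)$ and applying Cauchy–Schwarz gives

$$|m'(t)|=|\mathbb E_t[\hat\theta\,U_t]|=|\mathbb E_t[(\hat\theta-\theta_t)U_t]|\le\sqrt{RnI}.$$

Hence $|v^\top z|=|\theta_1-\theta_0|\le2\sqrt R+|m(1)-m(0)|\le\sqrt R\,(2+\sqrt{nI})$. Take the infimum over estimators. □

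Parts (b) and (c) use the same direction, $w:=M(q)^+v-\theta p$. By (1),

$$Aw=q\phi,\qquad \mathbf 1^\top w=\mathbf 1^\top Aw=q^\top\phi=0,\qquad v^\top w=a^\top Aw=\langle a,\phi\rangle_q=V. \tag{5}$$

*Proof of Theorem 1(b).* Fix $p$ with $\min_jp_j>\varepsilon$ and $V>0$. For small $\delta>0$, the point $p+\delta w$ lies in the slab and $\delta\|\phi\|_\infty<1$. Apply Lemma 3 with $z=\delta w$. By (5), $A(p+tz)=q(\mathbf 1+t\delta\phi)$, so $I\le\delta^2V/(1-\delta\|\phi\|_\infty)$. After division by $\delta$, the lemma reads

$$V\le\sqrt{nR_n}\left(\frac{2}{\delta\sqrt n}+\sqrt{\frac{V}{1-\delta\|\phi\|_\infty}}\right).$$

Letting $n\to\infty$ and then $\delta\to0$ gives $\liminf_nnR_n\ge V$, which also holds trivially when $V=0$.

The points with $\min_jp_j>\varepsilon$ are dense in the slab because $\varepsilon<1/d$, and $V=\|a(q)\|_q^2-\theta^2$ is continuous in $p$ by Lemma 2(ii). Thus $\liminf_nnR_n\ge\sup_pV$. Part (a) gives $\limsup_nnR_n\le\sup_pV$. □

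*Proof of Theorem 1(c).* By (3), $\sqrt n\,\mathbb E|\hat T_n-\theta-L|=O(\sqrt n\,\mathbb E\rho^2)=O(n^{-1/2})$. The central limit theorem for $L=\frac1n\sum_i\phi(Y_i)$ and Slutsky's lemma give the normal limit.

By definition, the efficiency bound is the variance of the element of the tangent space that represents the derivative of the target. The model is linear in $p$, so its tangent space consists of the scores $Az/q$ of the paths $p+tz$ with $\mathbf 1^\top z=0$. Along such a path the target has derivative

$$v^\top z=a^\top Az=\langle\phi,Az/q\rangle_q,$$

where we used $\mathbf 1^\top Az=0$. So $\phi$ represents the derivative, and $\phi=Aw/q$ lies in the tangent space by (5). The bound is therefore $\|\phi\|_q^2=V$. □

*Proof of Theorem 1(d).* Since $v\notin\operatorname{col}(A^\top)=(\ker A)^\perp$, there is $z$ with $Az=0$ and $v^\top z\ne0$. Then $\mathbf 1^\top z=\mathbf 1^\top Az=0$. Take $p=\mathbf 1/d$ and scale $z$ down so that $p+z$ lies in the slab. Lemma 3 applies with $I=0$ and gives $R_n\ge(v^\top z)^2/4$ for every $n$. □
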